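\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\sig}{sig}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\D}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\sF}{\mathsf F}
\newcommand{\hel}{\mathsf h}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}

\title{Limits of Restricted Modified Log-Sobolev Inequalities:\\ Slow Mixing Below a Critical Radius}
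\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anari, Jain, Koehler, Pham, and Vuong derived optimal samplers for the hardcore and Ising models from modified log-Sobolev inequalities that hold only in a neighborhood of the Gibbs measure. We study how small this neighborhood can be. The inequality we consider is approximate tensorization of entropy, restricted to densities that grow by a factor of at most $C$, the \emph{radius}, when one vertex is added.

For ferromagnetic Ising models with large maximum degree $\Delta$, edge activity $\beta=e^{K/2\Delta}$ and external field at most $1$, there is a critical radius above which the restricted inequality implies the unrestricted one up to constants. We show that it exceeds $1$ exactly when $K>4$, that is, beyond the tree uniqueness threshold, and we locate it within a factor $2/\sqrt e<1.22$ for every $K$. For each radius below our lower estimate, we construct $n$-vertex models of logarithmic degree that satisfy the restricted inequality with constant $n^{o(1)}$, although their Glauber dynamics needs $\Omega(n^2/\log n)$ steps. When $\Delta$ and $K$ are large constants, we obtain the same slow mixing with restricted constant $O(1)$ at radius $\beta^{(1-\eps)\Delta}$, and this exponent is sharp. In contrast, for hardcore and antiferromagnetic Ising models of bounded total interaction strength, every fixed radius $C>1$ already implies the unrestricted inequality.
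\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree at most $\Delta$. We identify a spin configuration with its set $x\subseteq V$ of plus, or occupied, vertices. The \emph{Ising model} with edge activity $\beta>0$ and external field $\lambda\in(0,1]$ is the measure
\[ \mu(x)\propto\lambda^{|x|}\beta^{-|\partial x|}, \]
where $\partial x$ is the set of edges leaving $x$. It is ferromagnetic if $\beta>1$ and antiferromagnetic if $\beta<1$. The \emph{hardcore model} with fugacity $\lambda>0$ gives weight $\lambda^{|x|}$ to each independent set $x$. In both models, a step of the \emph{Glauber dynamics} resamples a uniformly random vertex conditionally on the others.

An optimal Poincar\'e inequality bounds the mixing time of this chain by roughly $n^2$, and an optimal modified log-Sobolev inequality bounds it by $O(n\log n)$. Chen, Feng, Yin, and Zhang \cite{CFYZ21} proved the former throughout the uniqueness regime, for all degrees. Anari, Jain, Koehler, Pham, and Vuong \cite{AJKPV} then reached $O(n\log n)$ updates through an intermediate notion. Their \emph{restricted modified log-Sobolev inequalities} ask for entropy contraction only at distributions within a constant ``radius'' of $\mu$, and extra updates keep the chain inside that region. They also showed that the restricted inequalities yield sub-Gaussian concentration.

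The radius thus interpolates between the two classical inequalities, and one would like to know at which radius the improvement from $n^2$ to $n\log n$ occurs. The strongest possible form of the framework of \cite{AJKPV} would say that any constant radius is enough. We prove that this is true for the hardcore model at fugacity $O(1/\Delta)$, that it is false for the Ising ferromagnet as soon as uniqueness fails at high degree, and that the radius needed there can be computed almost exactly.

\subsection{Our results}

Write $\Ent_\mu f=\E_\mu[f\log f]-\E_\mu f\log\E_\mu f$. Let $\Ent_v$ be the same functional for the conditional law of the spin at $v$ given all other spins, and put $\D(f)=\sum_v\E_\mu\Ent_vf$.

\begin{definition}\label{def:radius}
For $C>1$, let $\cF(C)$ be the set of functions $f\ge0$ on the support of $\mu$ such that $f(x\cup\{v\})\le Cf(x)$ whenever both sides are defined. Let $A_C$ be the least constant such that
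\[ \Ent_\mu f\le A_C\,\D(f)\qquad\text{for all } f\in\cF(C). \]
Let $A_\infty$ be the least constant that works for all $f\ge0$.
\end{definition}

This is approximate tensorization of entropy, the form in which \cite{AJKPV} states its restricted inequality for the Glauber dynamics. The constant $A_C$ is nondecreasing in $C$. If $\min_x\mu(x)\ge e^{-O(n)}$, the standard mixing bounds (see Section~\ref{sec:standard}) read
\begin{equation}\label{eq:standard}
\tmix=O(A_\infty\, n\log n)\qquad\text{and}\qquad \tmix=O(A_C\,n^2).
\end{equation}
The second one uses only the Poincar\'e inequality.

\begin{remark}\label{rem:class}
The class in \cite{AJKPV} consists of the \emph{$C$-completely bounded} distributions, whose marginal odds are at most $C$ times those of $\mu$ under all pinnings and all fields in $(0,1]^V$. Pinning all vertices but one shows that their densities lie in $\cF(C)$. Hence our examples satisfy the restricted inequality for that class too. Conversely, when $\Delta|\log\beta|$ (Ising) or $\lambda\Delta$ (hardcore) is bounded, a density in $\cF(C)$ is $O(C)$-completely bounded; this is how \cite{AJKPV} verifies the property. All numerical radii below refer to $\cF(C)$.
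\end{remark}

\paragraph{The critical radius of the ferromagnet.}
Write $\beta=e^{K/2\Delta}$. The uniqueness threshold $\beta=\Delta/(\Delta-2)$ corresponds to $K=4$ as $\Delta\to\infty$. For $0<b<a<1$ let
\[ \kl(b,a)=b\log\frac ba+(1-b)\log\frac{1-b}{1-a},\qquad \Psi(a,b)=\frac K2(a-b)-\frac{\kl(b,a)}{a-b}. \]
When $K>4$, let $a_s>1/2$ solve $a_s(1-a_s)=1/K$. Define
\[ r_+(K)=\sup_{0<b<a<1}\Psi(a,b),\qquad r_-(K)=\sup_{0<b<a_s}\Psi(a_s,b)\quad(K>4). \]
Our main example shows that below radius $e^{r_-}$, the restricted inequality says essentially nothing more about mixing than the Poincar\'e inequality does.

\begin{theorem}\label{thm:below}
Fix $K>4$ and $1<C<e^{r_-(K)}$. There is $\lambda<1$ such that, for infinitely many $n$, some $n$-vertex graph of maximum degree $\Delta=\Theta(\log n)$ carries an Ising model with $\beta=e^{K/2\Delta}$ and field $\lambda$ for which
\[ A_C\le e^{O(\log^{3/4}n)}=n^{o(1)},\qquad \tmix=\Omega(n^2/\log n),\qquad A_\infty=\Omega(n/\log^2n). \]
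\end{theorem}

Above radius $e^{r_+}$, no such example exists.

\begin{theorem}\label{thm:above}
Fix $K>0$ and $C>e^{r_+(K)}$. For all sufficiently large $\Delta$, every Ising model with $\beta=e^{K/2\Delta}$ and $\lambda\le1$ on a graph of maximum degree at most $\Delta$ satisfies $A_\infty=O_{K,C}(1+A_C)$.
\end{theorem}

The two bounds nearly meet.

\begin{lemma}\label{lem:numerics}
If $K\le4$, then $r_+(K)=0$. If $K>4$, then $0<r_-(K)\le r_+(K)\le r_-(K)+\log(2/\sqrt e)$. As $K\to\infty$, we have $r_+(K)=K/2-\log K+O(1)$.
\end{lemma}

Define the \emph{critical radius} $C^*(K)$ as the infimum of the radii for which the conclusion of Theorem~\ref{thm:above} holds. Then $C^*(K)=1$ if and only if $K\le4$. For $K>4$ it lies in $[e^{r_-},e^{r_+}]$, an interval whose endpoints differ by a factor below $1.22$, and for large $K$ it has order $\beta^\Delta/(\Delta\log\beta)$. We do not determine its exact value for $K>4$.

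\paragraph{Optimal restricted constant at bounded degree.}
At low temperature, we can take both the degree and the restricted constant to be bounded.

\begin{theorem}\label{thm:bounded}
For every $\eps\in(0,1)$ there is $K_0$ with the following property. Fix an even $\Delta\ge K_0$ and $\beta$ with $\Delta\log\beta\ge K_0$, and put $C=\beta^{(1-\eps)\Delta}$ and $\lambda=\beta^{-(1-\eps/2)\Delta}$. For infinitely many $n$, there is an $n$-vertex graph of maximum degree $\Delta$ whose Ising model satisfies
\[ A_C=O(1)\qquad\text{and}\qquad\tmix=\Omega(n^2/\log n). \]
\end{theorem}

So the second bound in \eqref{eq:standard} is tight up to a logarithm at every constant radius, however large. Theorems~\ref{thm:below} and~\ref{thm:bounded} concern the ordinary Glauber dynamics from a worst-case start. We claim nothing about other update schedules.

\paragraph{Arbitrary degrees, and the hardcore model.}
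The next theorem shows that the exponent in Theorem~\ref{thm:bounded} is sharp. It also shows that the examples have to be ferromagnetic.

\begin{theorem}\label{thm:general}
Fix $K,\eps>0$, and let $G$ have maximum degree at most $\Delta$, where $\Delta\ge1$. Then $A_\infty=O_{K,\eps}(1+A_C)$ in each of the following cases:
\begin{enumerate}
\item the hardcore model with $\lambda\Delta\le K$, and $C=e^\eps$;
\item the Ising model with $2\Delta|\log\beta|\le K$ and $\lambda\le1$, and $C=e^\eps\max\{1,\beta\}^\Delta$.
\end{enumerate}
\end{theorem}

Neither Theorem~\ref{thm:above} nor Theorem~\ref{thm:general} assumes uniqueness, spectral independence, or any inequality for pinned or tilted measures.

\subsection{Techniques}

\paragraph{A metastable phase that erodes from its ends.}
Both examples are chains of $\Theta(n/\log n)$ layers. The dense phase is locally stable, but the sparse phase has lower free energy. A layer leaves the dense phase only after a neighboring layer has done so, and therefore mixing takes a number of sweeps proportional to the length of the chain. A long dense stretch has large relative entropy and produces entropy only at its ends, which is why $A_\infty$ is large. A density in $\cF(C)$ cannot concentrate on such a stretch if thinning it gains more than $\log C$ of free energy per deleted vertex. The quantity $r_-(K)$ is this gain when the dense phase is barely stable.

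To turn this picture into an inequality, we expose the configuration from one end of the chain. We bound each term in the chain rule for entropy by local terms of $\D(f)$ plus a small multiple of the neighboring terms. In the bounded-degree example, the Kirkwood--Salsburg equations give such a recursion with constant loss.

\paragraph{Projection by deleting vertices.}
For the converse, we move an arbitrary distribution into $\cF(C)$ by deleting vertices at a price of $\log C$ each, so as to minimize relative entropy plus cost. An HWI-type inequality bounds the entropy removed by $O(\D(f))$ plus a fixed amount per deletion. If that amount is below the price, only $O(\D(f))$ deletions take place, and the restricted inequality transfers back to the original distribution. For repulsive interactions the amount can be made arbitrarily small. For high-degree ferromagnets, the convexity of entropy along the transport brings it down to about $r_+(K)$.

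\subsection{Further related work}

Chen and Eldan \cite{CE22} and Chen, Feng, Yin, and Zhang \cite{CFYZ22} proved that the ordinary Glauber dynamics for the hardcore model mixes in $O(n\log n)$ steps in the uniqueness regime. By Remark~\ref{rem:class}, Theorem~\ref{thm:general} would also deduce this from the restricted inequality of \cite{AJKPV}; that consequence is not new. Their proofs use spectral independence under pinnings and fields, and do not compare the restricted and unrestricted constants of a single measure.

The closest comparisons we know are due to Tikhomirov and Youssef \cite{TY22} and Salez, Tikhomirov, and Youssef \cite{STY23}. For any reversible chain, they reduce the modified log-Sobolev inequality to functions whose ratio across each transition is bounded. For the Glauber dynamics the bound they need grows at least polynomially in $n$, and \cite{TY22} asks for the best possible bound. Their classes are two-sided and their inequalities use the Dirichlet form, so our results address the analogous question for Definition~\ref{def:radius}. In continuous spaces, restricted log-Sobolev inequalities characterize Poincar\'e and transport inequalities \cite{BL97,GRS11}.

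Our projection is a one-sided version of the variational step of \cite{JKO98}. HWI inequalities originate in \cite{OV00}; for discrete versions see \cite{GRST14,CF23}. The interpolation of Section~\ref{sec:high} and the convexity of entropy along it come from Hillion \cite{Hil14}, L\'eonard \cite{Leo17}, and Samson \cite{Sam22}. Directed transport also appears in monotonicity testing \cite{Fer24}. Moving fronts in chains of mean-field models are familiar from spatial coupling \cite{HMU12}, and large droplets are a known obstruction to log-Sobolev inequalities \cite{BM02}. Our analysis of the examples adapts the chain-rule arguments of \cite{LY93,Mar19}, the propagation of a facilitating region from kinetically constrained models \cite{CMRT08}, and the Kirkwood--Salsburg method \cite{Rue69}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:slow} gives a criterion for slow mixing. Sections~\ref{sec:below} and~\ref{sec:bounded} contain the two examples. Section~\ref{sec:upgrade} develops the projection and proves Theorem~\ref{thm:general}, and Section~\ref{sec:high} refines it to prove Theorem~\ref{thm:above}. Two calculus lemmas are proved in the appendix.

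\section{Preliminaries}\label{sec:prelim}

We write $x+v=x\cup\{v\}$, $x-v=x\setminus\{v\}$, $\log_+=\max\{\log,0\}$ and $\sig(t)=e^t/(1+e^t)$. The number of edges inside $x$ is $e(x)$, and $M$ is the adjacency matrix of $G$ divided by $\Delta$. The Ising model can be written as
\begin{equation}\label{eq:ising}
\mu(x)\propto\beta^{2e(x)}\prod_{v\in x}\lambda\beta^{-\deg v}.
\end{equation}

\subsection{Local odds}

In both models the support $\Omega$ of $\mu$ is closed under taking subsets. For $x\in\Omega$, let $\omega_v(x)=\mu(x+v)/\mu(x)$ if $v\notin x$, and $\omega_v(x)=0$ if $v\in x$. Under the assumptions of Theorem~\ref{thm:general},
\begin{equation}\label{eq:tame}
\omega_v(x)\le B\qquad\text{and}\qquad\sum_v|\omega_v(x)-\omega_v(x-u)|\le B\quad\text{for all }u\in x\in\Omega,
\end{equation}
with $B=2K$ for the hardcore model and $B=(1+K)e^{K/2}$ for the Ising model.

The class $\cF(C)$ is closed under scaling and under adding positive constants. When proving an inequality we may therefore assume that $f>0$ and that $\nu=f\mu$ is a probability measure, so that $\Ent_\mu f=\KL\nu\mu$. When $\omega_v(x)>0$, put $\rho_v(x)=f(x+v)/f(x)$. Sums over $(x,v)$ range over such pairs. Define
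\[ \chi_C(\rho)=\int_0^1(t-\rho)_+\,dt+\int_1^C(\rho-t)_+\,dt,\qquad \cH_C(f)=\sum_{x,v}\nu(x)\,\omega_v(x)\,\chi_C(\rho_v(x)). \]
Note that $\chi_C(\rho)=(\rho-1)^2/2$ for $\rho\le C$. The following two-point estimates are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:twopoint}
Suppose that $\omega_v(x)\le B$ for all $x$ and $v$.
\begin{enumerate}
\item $\cH_C(f)\le C(1+BC)\,\D(f)$.
\item If $f\in\cF(C)$, then $\D(f)\le2\cH_C(f)$.
\item For $\eps>0$, we have $\displaystyle\sum_{x,v:\,\rho_v(x)>e^\eps}\nu(x+v)\min\Big\{\log\rho_v(x),\,1+\log_+\frac1{\omega_v(x)}\Big\}=O_{B,\eps}(\D(f))$.
\end{enumerate}
\end{lemma}

\subsection{Divergences and mixing times}\label{sec:standard}

One Glauber step multiplies relative entropy by at most $1-1/(A_\infty n)$. Applying Definition~\ref{def:radius} to $1+t\varphi$ with $t\to0$ shows that the spectral gap is at least $1/(A_Cn)$. These two facts give \eqref{eq:standard}; see \cite{CMT15,LP17}.

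Let $\hel^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$ and $q_{\min}=\min_xq(x)$. Then $\hel$ is a metric that decreases under marginalization. Besides Pinsker's inequality, we use the standard bounds
\begin{equation}\label{eq:hel}
\hel^2(p,q)\le\min\Big\{\KL pq,\ \|p-q\|_1,\ \frac{\|p-q\|_1^2}{q_{\min}}\Big\},\qquad \KL pq\le O\Big(\log\frac e{q_{\min}}\Big)\hel^2(p,q).
\end{equation}
The first of them gives $\Var\sqrt f\le\Ent f$. Finally, if any two rows of a Markov kernel are within total variation distance $\alpha$, then the kernel contracts relative entropy by the factor $\alpha$ \cite{CIR93}.

\section{A criterion for slow mixing}\label{sec:slow}

Both examples contain disjoint layers $V_1,\dots,V_L$ of equal size $w$. Let $m_j=m_j(x)=|x\cap V_j|/w$, and let $\bar p_j(x)$ be the average over $v\in V_j$ of the probability that an update at $v$ leaves $v$ occupied.

\begin{lemma}\label{lem:slow}
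For all $0<b<b'<1$ and $\gamma\in(0,1)$ there is $c>0$ such that the following holds when $w$ and $L$ are large and $n\le e^{cw}$. Suppose that an Ising model satisfies $\mu(m_{\lceil L/2\rceil}\ge b)\le1/2$ and that, for $1<j<L$,
\[ m_{j-1},m_{j+1}\ge b\ \text{ and }\ b\le m_j\le b'\quad\Longrightarrow\quad\bar p_j\ge m_j+\gamma. \]
Then $\tmix\ge cnL$.
\end{lemma}

\begin{proof}
Start from $x=V$ and put $\eps=(b'-b)/2$. Let $\tau_j$ be the first time that $m_j<b$. For $1<j<L$, let $\tau_j^*=\min\{\tau_{j-1},\tau_j,\tau_{j+1}\}$ and $Z_t=\exp(\gamma w(b'-m_j(t)))$.

Consider a time $t<\tau^*_j$. If $m_j(t)>b'$, then $Z_{t+1}\le e$. Otherwise $wm_j$ has drift at least $\gamma w/n$ and changes with probability at most $w/n$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the conditional mean of $Z_{t+1}$ is then at most $Z_t$. Hence $\E Z_{t\wedge\tau_j^*}\le1+et$. By Markov's inequality, except with probability $O(n^5)e^{-\gamma\eps w}$,
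\[ m_j(t\wedge\tau_j^*)\ge b+\eps\qquad\text{for all }1<j<L\text{ and }t\le n^2. \]
By a Chernoff bound, except with probability $n^3e^{-\Omega(\eps w)}$, no layer is updated $\eps w$ times within $\lfloor\eps n/4\rfloor$ consecutive steps starting by time $n^2$. Both exceptional probabilities are $o(1)$ when $c$ is small.

Outside these events, $\tau_j\le n^2$ implies $\tau_j\ge\min\{\tau_{j-1},\tau_{j+1}\}+\lfloor\eps n/4\rfloor$. Iterating until we reach layer $1$ or $L$ gives $\tau_{\lceil L/2\rceil}\ge(L/2-1)\lfloor\eps n/4\rfloor$. Before that time, the distance to $\mu$ is at least $1/2-o(1)$.
\end{proof}

\section{Slow mixing below the critical radius}\label{sec:below}

In this section we prove Theorem~\ref{thm:below}. Fix $K>4$ and $r=\log C\in(0,r_-(K))$.

\subsection{The model}

Consider the mean-field free energy
\[ F(m)=m\log m+(1-m)\log(1-m)-\tfrac K2m^2-hm, \]
with $h$ chosen so that $F'(a_s)=0$. Direct expansion gives
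\begin{equation}\label{eq:Psi}
\Psi(a,b)=\frac{F(a)-F(b)}{a-b}-F'(a).
\end{equation}
The derivative $F'$ increases on $(0,1-a_s)$, decreases on $(1-a_s,a_s)$ and increases on $(a_s,1)$. Thus $F$ has a unique minimizer $m_*<1-a_s$, it satisfies $Km_*(1-m_*)<1$, and $F'>0$ on $(m_*,1)\setminus\{a_s\}$.

By \eqref{eq:Psi} and $r<r_-$, the minimum of $F(m)-rm$ over $[0,a_s]$ is not attained at $a_s$. The same formula gives $F'(1-a_s)\ge r_->r$. By the shape of $F'$, the minimizer is therefore unique and lies in $(m_*,1-a_s)$. Taking $a_0$ close to it and $a_2$ close to $a_s$, we find $\eta>0$ and rationals $m_*<a_0<a_1<1-a_s$ and $a_2\in(a_s,1)$ with
\begin{equation}\label{eq:margin}
F(m)-F(a_0)\ge r(m-a_0)+\eta\quad\text{on }[a_1,a_2],\qquad\delta:=a_s-\tfrac14-\tfrac{a_2}2>0.
\end{equation}

Let $\theta>0$ be a sufficiently small rational constant. Let $w\to\infty$ along integers for which $\theta w$, $a_0w$, $a_1w$ and $a_2w$ are integers. The graph consists of $L$ cliques $V_1,\dots,V_L$ of size $w$. Consecutive cliques are joined by a $\theta w$-regular bipartite graph with second singular value at most $w^{2/3}$. Such a graph exists: join $u$ to $u+S$ for a random $S\subseteq\mathbb Z_w$ of size $\theta w$, whose nontrivial Fourier coefficients are $O(\sqrt{w\log w})$ by Hoeffding's inequality. Set
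\[ \Delta=w-1+2\theta w,\qquad\beta=e^{K/2\Delta},\qquad\vartheta=\frac{K\theta}{1+2\theta},\qquad\log\lambda=h+\frac K2+\vartheta\delta. \]
Since $h+K/2=-F'(1/2)<0$, we have $\lambda<1$. With the convention $m_0=m_{L+1}=1/2$, the free energy of the chain is
\[ \sF(m)=\sum_{j=1}^L\big(F(m_j)-\vartheta\delta m_j\big)+\frac\vartheta2\sum_{j=0}^L(m_{j+1}-m_j)^2, \]
and $\partial_j\sF=F'(m_j)+\vartheta(2m_j-m_{j-1}-m_{j+1}-\delta)$. For small $\theta$, we have $4\vartheta\le\eta$ and the following properties.
\begin{itemize}
\item[(P1)] $\partial_j\sF>0$ if $m_j\ge a_2$.
\item[(P2)] $\partial_j\sF>0$ if $m_j\ge a_1$, $m_{j-1}\le1/2$ and $m_{j+1}\le a_2$.
\item[(P3)] $\sF$ is jointly convex in any set of coordinates confined to $[0,a_1]$.
\end{itemize}
Only (P2) needs comment. There the expression in parentheses is at least $2(m_j-a_s)+\delta$, which is positive for $m_j>a_s-\delta/2$. On $[a_1,a_s-\delta/2]$, the term $F'$ is bounded away from zero and dominates.

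\subsection{Decay of correlations along the chain}

\begin{lemma}\label{lem:decay}
Let $\theta$ be small and $w$ large. Then $\mu(m_j\ge1/2)=o(1)$ for every $j$. Moreover, condition on all layers outside $(i-\ell,i]$, where $i>\ell$. Changing the configuration in layer $i-\ell$ changes the law of layer $i$ by at most $w2^{-\ell}$ in total variation.
\end{lemma}

\begin{proof}
In this proof, implicit constants depend only on $K$. Let $x_v=\1_{v\in x}$, and let $k=wm$ be the number of occupied vertices in a given layer. Conditionally on the other layers, its law is proportional to $\exp(\frac K\Delta\binom k2+\sum_vh_vx_v)$ with $|h_v-h|=O(\theta)$. Consider any fields in this range, and put
\[ \psi(m)=m-\frac1w\sum_v\sig(h_v+Kwm/\Delta). \]
We have $\sig(h+Km_*)=m_*$ and $Km_*(1-m_*)<1$. So there is a neighborhood $I\subset(0,1/2)$ of $m_*$, depending only on $K$, on which $\psi'=\Omega(1)$ for all small $\theta$. The law of $m$ is proportional to $e^{-wF(m)+O(\theta w+\log w)}$, and hence $\P[m\notin I]\le e^{-\Omega(w)}$. This proves the first claim.

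Next we bound $\Var k$, following \cite{Cha07}. Let $\xi_v=x_v-\E[x_v\mid x-v]$. Then $\psi(m)=\frac1w\sum_v\xi_v+O(1/w)$. Also $\E[\xi_v\psi(m)]=O(1/w)$, since changing $x_v$ changes $\psi(m)$ by $O(1/w)$. Thus $\E\psi(m)^2=O(1/w)$. For an independent copy $m'$,
\[ \E(m-m')^2\le O(1)\,\E(\psi(m)-\psi(m'))^2+e^{-\Omega(w)}=O(1/w), \]
so $\Var k=O(w)$. Since $\E[x_v\mid x-v]$ is a $(K/\Delta)$-Lipschitz function of $k-x_v$,
\[ \frac{\partial\,\E k}{\partial h_v}=\Cov(x_v,k)\le1+\frac K\Delta\Var(k-x_v)=O(1). \]

Adding one vertex to an adjacent layer raises $\theta w$ of the fields by $K/\Delta$ each. It therefore raises $\E k$ by $O(\theta)\le1/4$. The model is ferromagnetic, so the two conditional laws have a monotone coupling, whose expected Hamming distance is at most $1/4$. By the triangle inequality, the same bound holds per disagreement for any two configurations of the adjacent layers.

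Use these couplings to run two copies of the dynamics that resamples a random layer in $(i-\ell,i]$, one for each boundary condition. Under a stationary law of the coupled chain, the expected Hamming distances $\delta_j$ in the layers satisfy $\delta_j\le(\delta_{j-1}+\delta_{j+1})/4$ for $i-\ell<j\le i$, with $\delta_{i-\ell}\le w$ and $\delta_{i+1}=0$. Hence $\delta_i\le w2^{-\ell}$.
\end{proof}

\subsection{Local inequalities}

Let $\ell=\lceil\log^2w\rceil$. The symbol $\Xi$ denotes a factor $\exp(O(\ell w^{2/3}))$ that may change from line to line.

A \emph{window} $W$ is an interval of at most $2\ell+1$ layers. Fix the configuration outside $W$. Let $\mu_W$ be the conditional measure, and let $\D_W=\sum_v\E_{\mu_W}\Ent_vf$, summed over the vertices of $W$. A \emph{profile} $m$ is a vector of layer densities in $W$, and $[m]$ is the set of configurations with that profile. There are at most $\Xi$ profiles. By \eqref{eq:ising}, the expander mixing lemma and Stirling's formula, there is a normalizing constant $Z$ such that
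\begin{equation}\label{eq:meanfield}
\Xi^{-1}\le\mu_W(x)\cdot Z\,|[m]|\,e^{w\sF(m)}\le\Xi\qquad\text{for all }x\in[m].
\end{equation}
Call $m$ and $m'$ \emph{linked} if they are joined by a path of $O(\ell w)$ steps, each changing one density by $1/w$, along which $w\sF\le w\max\{\sF(m),\sF(m')\}+O(\ell\log w)$. Every profile is linked to itself.

\begin{lemma}\label{lem:paths}
Let $m,m'$ be linked, and draw $x\sim\mu_W(\cdot\mid[m])$ and $x'\sim\mu_W(\cdot\mid[m'])$ independently. Then
\[ \min\{\mu_W[m],\mu_W[m']\}\;\E\big(\sqrt{f(x)}-\sqrt{f(x')}\big)^2\le\Xi\,\D_W. \]
\end{lemma}

\begin{proof}
Call the minimum $p$. By \eqref{eq:meanfield} we may take $x$ and $x'$ uniform in their classes. Starting at $x$, follow the path of profiles, each time adding or deleting a uniformly random vertex of the relevant layer. Then move to $x'$ layer by layer, alternately deleting a random surplus vertex and adding a random missing one. This path has $O(\ell w)$ steps, and every profile $m''$ on it has $\mu_W[m'']\ge p/\Xi$.

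The law of the path is invariant under permutations within layers. These act transitively on the hypercube edges between two adjacent profiles, and there are at least $|[m'']|$ such edges if one of the profiles is $m''$. So an edge at $z\in[m'']$ is used at most $O(\ell w)/|[m'']|\le\Xi\mu_W(z)/p$ times in expectation. By Cauchy--Schwarz, the left side of the lemma is at most
\[ \Xi\sum_{z\sim z'}\mu_W(z)\big(\sqrt{f(z)}-\sqrt{f(z')}\big)^2. \]
All conditional odds are $\Theta(1)$, so the sum is $O(\sum_v\E_{\mu_W}\Var_v\sqrt f)=O(\D_W)$.
\end{proof}

Fix a layer $i$ and define the following windows, each intersected with $\{1,\dots,L\}$:
\[ W_1=(i-2\ell,i-\ell],\qquad W_2=(i-\ell,i],\qquad W=W_1\cup W_2\cup\{i+1\}. \]
Let $\mathcal B$ be the event that $i\ge2\ell$ and $m_j>a_1$ for all $j\in W_1$. Outside $\mathcal B$ there is a front nearby, and resampling $W_2$ is cheap.

\begin{lemma}\label{lem:good}
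For every $f\ge0$, we have $\E_{\mu_W}\big[\1_{\mathcal B^c}\Var_{\mu_{W_2}}\sqrt f\big]\le\Xi\,\D_W$.
\end{lemma}

\begin{proof}
We first show that any two profiles $m,m'\notin\mathcal B$ that agree outside $W_2$ are linked. Choose $j_0\in W_1$ with $m_{j_0}\le a_1$, or $j_0=0$ if $i<2\ell$. Apply the following moves to each of the two profiles. First lower every density in $W$ that exceeds $a_2$ to $a_2$. Then, for $j=j_0+1,\dots,i$ in order, lower the density of layer $j$ to $a_1$ if it is larger. By (P1) and (P2), these moves decrease $\sF$. The two resulting profiles agree outside $W_2$ and lie in $[0,a_1]$ on $W_2$. By (P3), a lattice path that tracks the segment between them completes the link; rounding changes $w\sF$ by $O(\ell\log w)$.

Now draw $x\sim\mu_W$ and obtain $x'$ by resampling $W_2$. Let $m,m'$ be their profiles, and let $G(m)=\E_{\mu_W}[\sqrt f\mid[m]]$. The quantity to bound is $\frac12\E[\1_{\mathcal B^c}(\sqrt{f(x)}-\sqrt{f(x')})^2]$, which is at most
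\[ 3\,\E\big(\sqrt{f(x)}-G(m)\big)^2+\tfrac32\,\E\big[\1_{\mathcal B^c}(G(m)-G(m'))^2\big]. \]
A given pair $(m,m')$ has probability at most $\min\{\mu_W[m],\mu_W[m']\}$. Apply Lemma~\ref{lem:paths} to $(m,m)$ for the first term and to $(m,m')$ for the second, and sum over profiles.
\end{proof}

The next lemma is the only place where the restriction on $f$ is used.

\begin{lemma}\label{lem:bad}
Let $q_0=e^{-\eta\ell w/4}$. For $f\in\cF(C)$, we have $\E_{\mu_{W_1}}[f\1_{\mathcal B}]\le q_0\,\E_{\mu_{W_1}}f+\Xi\,\D_{W_1}$.
\end{lemma}

\begin{proof}
We may assume $i\ge2\ell$, so $|W_1|=\ell$. For a profile $m$ on $W_1$, write $f[m]=\E_{\mu_{W_1}}[f\1_{[m]}]$. Given $m\in\mathcal B$, put $m^-_j=\min\{m_j,a_2\}\in[a_1,a_2]$. By (P1), the profiles $m$ and $m^-$ are linked and $\sF(m^-)\le\sF(m)$. Lemma~\ref{lem:paths} and the inequality $f(x)\le2f(x')+2(\sqrt{f(x)}-\sqrt{f(x')})^2$ give
\[ f[m]\le\Xi\,\big(f[m^-]+\D_{W_1}\big). \]
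Let $m^0$ be the constant profile $a_0$. Deleting random vertices turns a uniform element of $[m^-]$ into a uniform element of $[m^0]$. As $f\in\cF(C)$, the average of $f$ on $[m^-]$ is at most $\exp(rw\sum_j(m^-_j-a_0))$ times its average on $[m^0]$. On the other hand, \eqref{eq:margin} gives
\[ \sF(m^-)-\sF(m^0)\ge r\sum_j(m_j^--a_0)+(\eta-2\vartheta)\ell. \]
By \eqref{eq:meanfield} and $4\vartheta\le\eta$, it follows that $f[m^-]\le\Xi e^{-\eta\ell w/2}f[m^0]$. Sum over $m$, and use $\Xi e^{-\eta\ell w/2}\le q_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:below}}

\begin{proof}[The restricted inequality]
Let $f\in\cF(C)$ and $\nu=f\mu$, and write $X_j$ for the configuration in layer $j$. By the chain rule, $\Ent_\mu f=\sum_id_i$, where
\[ d_i=\E_\nu\,\KL{\nu(X_i\mid X_{>i})}{\mu(X_i\mid X_{>i})}. \]
Fix $i$ and $X_{>i}$, and let $\bar\nu,\bar\mu$ be the conditional measures. Let $J$ be the relative entropy between their marginals on $W_1\cup W_2$, so that $\E_\nu J=\sum_{i-2\ell<j\le i}d_j$. We compare four laws of $X_i$:
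\begin{itemize}
\item $p^0$ is its law under $\bar\nu$;
\item $p^1$ is its law after drawing from $\bar\nu$ and resampling $W_2$ from $\mu$ unless $\mathcal B$ occurs;
\item $p^2$ is its law after drawing from $\bar\nu$ and always resampling $W_2$ from $\mu$;
\item $p^3$ is its law under $\bar\mu$.
\end{itemize}
All atoms of $p^2$ and $p^3$ have mass at least $e^{-O(w)}$. By \eqref{eq:hel}, $d_i\le O(w)\sum_{k=0}^2\E_\nu\hel^2(p^k,p^{k+1})$.

For the first pair, use $\E(\sqrt f-\sqrt{\E f})^2\le2\Var\sqrt f$ and Lemma~\ref{lem:good}:
\[ \E_\nu\hel^2(p^0,p^1)\le\E_\mu\Big[\1_{\mathcal B^c}\Big(\sqrt f-\sqrt{\E_{\mu_{W_2}}f}\Big)^2\Big]\le\Xi\,\E_\mu\D_W. \]

For the second pair, let $q=\bar\nu(\mathcal B)$. By the Markov property,
\[ p^1-p^2=\E_{\bar\nu}\big[\1_{\mathcal B}\big(\bar\nu(X_i\mid X_{W_1})-\bar\mu(X_i\mid X_{W_1})\big)\big]. \]
Cauchy--Schwarz and Pinsker's inequality give $\|p^1-p^2\|_1\le\min\{2q,\sqrt{2qJ}\}$. Use the first bound if $q\ge2q_0$ and the second otherwise. With \eqref{eq:hel}, this yields
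\[ \hel^2(p^1,p^2)\le4(q-q_0)_++e^{O(w)}q_0J. \]
Averaging Lemma~\ref{lem:bad} given $X_{>i}$ shows that $(q-q_0)\,\E_\mu[f\mid X_{>i}]\le\Xi\,\E_\mu[\D_{W_1}\mid X_{>i}]$. Hence $\E_\nu(q-q_0)_+\le\Xi\,\E_\mu\D_W$.

For the third pair, $p^2=p^3$ if $i\le\ell$. Otherwise they are the images of the laws of $X_{i-\ell}$ under $\bar\nu$ and $\bar\mu$ by the kernel of Lemma~\ref{lem:decay}. Thus $\hel^2(p^2,p^3)\le\KL{p^2}{p^3}\le w2^{-\ell}J$.

For large $w$ we have $O(w)(e^{O(w)}q_0+w2^{-\ell})\le1/(4\ell)$. Altogether,
\[ d_i\le\Xi\,\E_\mu\D_W+\frac1{4\ell}\sum_{i-2\ell<j\le i}d_j. \]
Summing over $i$ gives $\Ent_\mu f\le\Xi\,\D(f)+\frac12\Ent_\mu f$. Therefore $A_C\le e^{w^{3/4}}$ for large $w$, whatever the value of $L$.
\end{proof}

\begin{proof}[Slow mixing]
Let $1<j<L$. By the singular value bound, the number of occupied neighbors that $v\in V_j$ has in $V_{j\pm1}$ differs from $\theta wm_{j\pm1}$ by at most $w^{2/3}$ in root mean square over $v$. Consequently
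\[ \bar p_j=\sig\Big(\log\frac{m_j}{1-m_j}-\partial_j\sF(m)\Big)+O(w^{-1/3}). \]
If $m_{j\pm1}\ge a_s$ and $a_s\le m_j\le b'$, then $\partial_j\sF\le F'(b')+2\vartheta(b'-a_s)-\vartheta\delta$. This is at most $-\vartheta\delta/2$ for a constant $b'>a_s$ close enough to $a_s$. Together with the first claim of Lemma~\ref{lem:decay}, this verifies the hypotheses of Lemma~\ref{lem:slow} with $b=a_s$ and a constant $\gamma$.

Take $L=\lfloor e^{cw/2}\rfloor$ and $n=Lw$. Then $w=\Theta(\log n)$ and $\tmix=\Omega(n^2/\log n)$. The bound on $A_\infty$ follows from \eqref{eq:standard}.
\end{proof}

\section{A bounded-degree example}\label{sec:bounded}

We now prove Theorem~\ref{thm:bounded}. Let $d=\Delta/2$. By Friedman's theorem \cite{Fri08}, for every large even $w$ there is a $d$-regular graph on $w$ vertices whose nontrivial eigenvalues have absolute value at most $3\sqrt d$. Take independent sets $V_1,\dots,V_L$ of size $w$, and join consecutive ones by the bipartite double cover of this graph. Attach $d$ new leaves to each vertex of $V_1$.

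Number the vertices $1,\dots,n$, starting with the leaves and continuing layer by layer. Every vertex has at most one more later neighbor than it has earlier neighbors. By \eqref{eq:ising},
\begin{equation}\label{eq:order}
\omega_j(x)\le\lambda\beta\qquad\text{if $x$ contains no earlier neighbor of $j$.}
\end{equation}
Put $\kappa=\beta^2$ and $z=\sqrt{2C\lambda\beta}=\sqrt2\,\beta^{1/2-\eps\Delta/4}$. Since $\kappa-1\le2\beta^2\log\beta$, a large enough $K_0$ ensures that
\begin{equation}\label{eq:small}
z\le\tfrac1{16},\qquad(\kappa-1)\Delta z\le\tfrac12,\qquad\text{and hence}\qquad(1+(\kappa-1)z)^\Delta\le2.
\end{equation}
Let $f\in\cF(C)$ and $X\sim\nu=f\mu$. In this section, $X_{>i}$ means $X\cap\{i+1,\dots,n\}$.

\begin{lemma}\label{lem:sparse}
For every $j$, we have $\nu(j\in X\mid X_{>j})\le z^2$.
\end{lemma}

\begin{proof}
We use induction on $j$. The conditional odds of $j\in X$ equal $\E_\nu[\omega_j(X)\rho_j(X)\mid X_{>j},\,j\notin X]$. Under this conditioning, the earlier vertices are dominated by independent Bernoulli$(z^2)$ variables, by the induction hypothesis. Each occupied earlier neighbor multiplies $\omega_j$ by $\kappa$. By \eqref{eq:order} and \eqref{eq:small}, the odds are at most $C\lambda\beta(1+(\kappa-1)z^2)^\Delta\le z^2$.
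\end{proof}

Let $B$ be as in \eqref{eq:tame}, and define $\xi_j\ge0$ by $\xi_j^2=B\,\E_\nu[\omega_j(\rho_j-1)^2]$. Let $u\ge0$ solve $u=\frac2z\xi+\frac12Mu$. By Lemma~\ref{lem:twopoint}(1),
\begin{equation}\label{eq:u}
\|u\|_2^2\le16z^{-2}\|\xi\|_2^2=O(\D(f)).
\end{equation}

\begin{lemma}\label{lem:KS}
For every $i$, we have $\|\nu(i\in X\mid X_{>i})-\mu(i\in X\mid X_{>i})\|_{L^2(\nu)}\le zu_i$.
\end{lemma}

\begin{proof}
For $S\subseteq\{1,\dots,i\}$, write $\nu_S=\nu(S\subseteq X\mid X_{>i})$, and define $\mu_S$ in the same way. Suppose that $S\ne\emptyset$. Let $j=\min S$ and $S'=S-j$, and let $N$ be the set of neighbors of $j$ in $\{1,\dots,i\}\setminus S$. On the event $S'\subseteq X$,
\[ \omega_j(X)=s\,(1-\1_{j\in X})\prod_{k\in N}\big(1+(\kappa-1)\1_{k\in X}\big),\qquad s=\omega_j(S'\cup X_{>i}). \]
Here $s\le z^2$ by \eqref{eq:order}. Since $\nu_S=\E_\nu[\omega_j\rho_j\1_{S'\subseteq X}\mid X_{>i}]$, expanding the product gives
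\[ \nu_S=s\sum_{T\subseteq N}(\kappa-1)^{|T|}\big(\nu_{S'\cup T}-\nu_{S\cup T}\big)+\E_\nu\big[\omega_j(\rho_j-1)\1_{S'\subseteq X}\mid X_{>i}\big]. \]
The same identity holds for $\mu$, without the last term. By Cauchy--Schwarz and Lemma~\ref{lem:sparse}, that term has $L^2(\nu)$ norm at most $z^{|S'|}\xi_j$. So the numbers $\delta(S)=z^{-|S|}\|\nu_S-\mu_S\|_{L^2(\nu)}$ satisfy $\delta(\emptyset)=0$ and
\begin{equation}\label{eq:KS}
\delta(S)\le\frac{\xi_j}z+z\sum_{T\subseteq N}\big((\kappa-1)z\big)^{|T|}\big(\delta(S'\cup T)+\delta(S\cup T)\big).
\end{equation}
By \eqref{eq:small}, the coefficients of $\delta$ on the right add up to at most $4z\le1/4$.

Put $u(S)=\sum_{k\in S}u_k$. If we replace $\delta$ by $u$ on the right of \eqref{eq:KS}, the result is at most
\[ \frac{\xi_j}z+4z\,u(S)+4z\cdot(\kappa-1)\Delta z\,(Mu)_j\le\frac{u_j}2+\frac{u(S)}4\le u(S). \]
Hence $\max_S(\delta(S)-u(S))_+$ is at most a quarter of itself, and so it vanishes. Take $S=\{i\}$.
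\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
The probabilities $\mu(i\in X\mid X_{>i})$ are bounded away from $0$ and $1$. Apply the chain rule, and bound each relative entropy by the corresponding $\chi^2$-divergence. Lemma~\ref{lem:KS} and \eqref{eq:u} give $\Ent_\mu f=O(\|u\|_2^2)=O(\D(f))$. Thus $A_C=O(1)$.

For the mixing time, let $b=1-\eps/16$, $b'=1-\eps/32$ and $\gamma=\eps/64$. Suppose that $m_{j\pm1}\ge b$. By the eigenvalue bound and Chebyshev's inequality, all but an $O(1/(\eps^2d))$ fraction of $V_j$ has at most $\eps\Delta/8$ vacant neighbors. The conditional odds at such a vertex are at least $\lambda\beta^{\Delta-\eps\Delta/4}=\beta^{\eps\Delta/4}$. So $\bar p_j\ge1-\eps/64=b'+\gamma$ when $K_0$ is large. Also $\E_\mu m_j\le z^2$, by Lemma~\ref{lem:sparse} with $f=1$. Lemma~\ref{lem:slow} now applies, and $L=\lfloor e^{cw/2}\rfloor$ gives $\tmix=\Omega(n^2/\log n)$.
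\end{proof}

\section{Removing the restriction}\label{sec:upgrade}

The aim of this section is Theorem~\ref{thm:general}. Throughout, $\mu$ satisfies \eqref{eq:tame}, $r=\log C>0$, and $\nu=f\mu$ is a probability measure with $f>0$.

\subsection{Projection onto the restricted class}

Consider laws $\pi$ of pairs $(X,Y)$ with $X\sim\nu$ and $Y\subseteq X$. Write $D=X\setminus Y$ and $T=\E|D|$, and let $\nu'=g\mu$ be the law of $Y$. Choose $\pi$ to minimize $\KL{\nu'}\mu+rT$. This objective depends only on $\nu'$. Among the couplings with the chosen marginals, take the one of largest Shannon entropy.

\begin{lemma}\label{lem:proj}
This coupling has the following properties.
\begin{enumerate}
\item $\Ent_\mu g+rT\le\Ent_\mu f$.
\item $g>0$, $g\in\cF(C)$, and $g(X)=C^{|D|}g(Y)$ almost surely.
\item If $y,y'\subseteq x\cap x'$, then $\pi(x,y)\pi(x',y')=\pi(x,y')\pi(x',y)$.
\end{enumerate}
\end{lemma}

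\begin{proof}
For (1), compare with $Y=X$.

For (2), let $\varphi(z)=\log g(z)-r|z|$. If $\pi(x,y)>0$ and $z\subseteq x$, then moving mass from $(x,y)$ to $(x,z)$ changes the objective at rate $\varphi(z)-\varphi(y)$. So $y$ minimizes $\varphi$ over the subsets of $x$. Every $x\in\Omega$ occurs in the support of $\pi$, and hence $g>0$. Then every $y\in\Omega$ occurs as well, so $\varphi$ is nonincreasing, which means that $g\in\cF(C)$. It follows that $\varphi(X)=\varphi(Y)$.

For (3), suppose that the left side is larger. Moving a little mass from $(x,y)$ and $(x',y')$ to $(x,y')$ and $(x',y)$ preserves the marginals and increases the entropy. The other case is symmetric.
\end{proof}

\begin{lemma}\label{lem:fisher}
We have $\cH_C(g)\le\cH_C(f)+BC^2T/2$.
\end{lemma}

\begin{proof}
Let $\rho'_v(z)=g(z+v)/g(z)$. By Lemma~\ref{lem:proj}(2), almost surely:
\begin{equation}\label{eq:ratios}
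\begin{aligned}
\rho'_v(X)&\le\rho'_v(Y)&&\text{if }\omega_v(X)>0,\\
\rho'_v(X-v)&\ge\rho'_v(Y-v)&&\text{if }v\in Y,\\
\rho'_v(X-v)&=C&&\text{if }v\in D.
\end{aligned}
\end{equation}
Fix $v$ and put $\delta_v=\E|\omega_v(X)-\omega_v(Y)|$. For $t\in(1,C)$, let $U=\{z:\omega_v(z)>0,\ \rho'_v(z)>t\}$. By \eqref{eq:ratios},
\begin{align*}
\sum_z\nu'(z)\omega_v(z)(\rho'_v(z)-t)_+&=\P[v\in Y,\,Y-v\in U]-t\,\E[\omega_v(Y)\1_{Y\in U}]\\
&\le\P[v\in X,\,X-v\in U]-t\,\E[\omega_v(X)\1_{X\in U}]+t\delta_v\\
&\le\sum_z\nu(z)\omega_v(z)(\rho_v(z)-t)_++t\delta_v.
\end{align*}
For $t\in(0,1)$, let $U=\{z:\omega_v(z)>0,\ \rho'_v(z)<t\}$ instead. If $v\in X$ and $X-v\in U$, then \eqref{eq:ratios} forces $v\in Y$ and $Y-v\in U$. If $Y\in U$ and $\omega_v(X)>0$, then $X\in U$. The same computation with the signs reversed gives
\[ \sum_z\nu'(z)\omega_v(z)(t-\rho'_v(z))_+\le\sum_z\nu(z)\omega_v(z)(t-\rho_v(z))_++t\delta_v. \]
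Integrate over $t$ and sum over $v$. By \eqref{eq:tame}, $\sum_v\delta_v\le BT$.
\end{proof}

\begin{corollary}\label{cor:reduce}
Suppose that $\Ent_\mu f-\Ent_\mu g\le(r-\eps)T+Q\,\D(f)$ for some $\eps,Q>0$. Then $\Ent_\mu f\le O_{B,C,Q,\eps}(1+A_C)\,\D(f)$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:proj}(1) gives $\eps T\le Q\,\D(f)$, and so $\Ent_\mu f-\Ent_\mu g=O(\D(f))$. By Lemmas~\ref{lem:twopoint} and~\ref{lem:fisher}, $\Ent_\mu g\le A_C\,\D(g)\le2A_C\cH_C(g)=O(A_C\,\D(f))$.
\end{proof}

\subsection{A one-sided HWI inequality}

The interaction enters through the error made by linearizing $\log\mu$ at $X$:
\[ \Gamma=\sum_{v\in D}\log\omega_v(X-v)-\log\frac{\mu(X)}{\mu(Y)}. \]

\begin{lemma}\label{lem:hwi}
For every $\eps>0$, we have $\Ent_\mu f-\Ent_\mu g\le\E\Gamma+\eps T+O_{B,\eps}(\D(f))$.
\end{lemma}

\begin{proof}
Let $S$ denote Shannon entropy, so that $S(Y)-S(X)=S(D\mid X)-S(D\mid Y)$. The binary entropy of $p$ lies between $p\log_+\frac{e(1-p)}p$ and $p\log\frac ep$.

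For $v\in X$, let $p_v=\P[v\in D\mid X]$, and abbreviate $\omega_v=\omega_v(X-v)$ and $\rho_v=\rho_v(X-v)$. Subadditivity of entropy and the chain rule give, respectively,
\begin{align*}
S(D\mid X)&\le\E\sum_{v\in D}\log\frac e{p_v},\\
S(D\mid Y)&\ge\sum_vS(\1_{v\in D}\mid Y,D-v)\ge\E\sum_{v\in D}\log_+\frac{e\,\pi(X-v,Y)}{\pi(X,Y)}.
\end{align*}
For $v\in D$, apply Lemma~\ref{lem:proj}(3) with $(x,x',y)=(X,X-v,Y)$, and sum over $y'\subseteq X-v$. This gives $\pi(X,Y)\,\nu(X-v)=\pi(X-v,Y)\,\nu(X)\,p_v$, that is, $\pi(X,Y)/\pi(X-v,Y)=p_v\omega_v\rho_v$. Therefore
\[ \Ent_\mu f-\Ent_\mu g=S(Y)-S(X)-\E\log\frac{\mu(X)}{\mu(Y)}\le\E\Gamma+\E\sum_{v\in X}p_v\min\Big\{\log\rho_v,\log\frac e{p_v\omega_v}\Big\}. \]
The terms with $\rho_v\le e^\eps$ contribute at most $\eps T$. Since $p\log(e/p)\le1$, the other terms are covered by Lemma~\ref{lem:twopoint}(3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
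For the hardcore model, $\Gamma=0$. For the Ising model, \eqref{eq:ising} gives $\Gamma=2e(D)\log\beta\le|D|\,\Delta\log_+\beta$. In both cases $\E\Gamma\le(r-\eps)T$. Apply Lemma~\ref{lem:hwi} with $\eps/2$, and then Corollary~\ref{cor:reduce}.
\end{proof}

\section{Ferromagnets of high degree}\label{sec:high}

To prove Theorem~\ref{thm:above}, we keep the convexity of entropy that Lemma~\ref{lem:hwi} discards. Let $\beta=e^{K/2\Delta}$ and $r_+=r_+(K)$, and let $(X,Y)$ be the coupling of Section~\ref{sec:upgrade}.

\subsection{Entropy along the transport}

Give each $v\in D$ an independent uniform deletion time in $[0,1]$, and let $Z_t$ be what remains of $X$ at time $t$. Its law $\nu_t$ is positive and polynomial in $t\in[0,1]$. For $0<t<1$, let $\tau_v=1-t$ if $v\in Z_t$ and $\tau_v=t$ otherwise. Put
\[ \zeta_v=\frac{\1_{v\in D}}{\tau_v},\qquad\gamma_v=\E[\zeta_v\mid Z_t],\qquad\gamma_{uv}=\E[\zeta_u\zeta_v\mid Z_t]\quad(u\ne v). \]
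Let $\Phi(a,b)=a\log(a/b)-a+b\ge0$, and let $R_t=\sum_{u\ne v}\E\,\Phi(\gamma_{uv},\gamma_u\gamma_v)$, summed over ordered pairs. The following identity is of the kind found in \cite{Hil14,Leo17,Sam22}. We include its short proof.

\begin{lemma}\label{lem:second}
We have $\frac{d^2}{dt^2}\sum_z\nu_t(z)\log\nu_t(z)=\sum_v\E\gamma_v^2+R_t$.
\end{lemma}

\begin{proof}
The left side equals $\sum\ddot\nu_t\log\nu_t+\sum\dot\nu_t^2/\nu_t$. We use two facts.

First, Lemma~\ref{lem:proj}(3) shows that $X$ and $Y$ are independent given $Z_t=z$. Hence $\gamma_{uv}(z)=\gamma_u(z)\gamma_v(z)$ when $z$ contains exactly one of $u$ and $v$. Second, $\nu_t(z)\gamma_v(z)=\P[v\in D,\,Z_t-v=z-v]$ does not depend on coordinate $v$ of $z$. Likewise, $\nu_t\gamma_{uv}$ does not depend on coordinates $u$ and $v$.

Let $\nabla_v\varphi(z)=\varphi(z+v)-\varphi(z-v)$. By multilinearity,
\[ \sum\ddot\nu_t\log\nu_t=\sum_{u\ne v}\ \sum_{z\not\ni u,v}\nu_t(z)\gamma_{uv}(z)\,\nabla_u\nabla_v\log\nu_t(z). \]
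On a square where $\gamma_{uv}>0$, the second fact lets us replace $\log\nu_t$ by $\log(\gamma_{uv}/\gamma_u\gamma_v)$. By the first fact, this function vanishes at the two corners with negative sign. So the sum equals $\sum_{u\ne v}\E[\gamma_{uv}\log(\gamma_{uv}/\gamma_u\gamma_v)]$.

Next, $\dot\nu_t/\nu_t=\sum_v\epsilon_v\gamma_v$, where $\epsilon_v(z)=-1$ if $v\in z$ and $\epsilon_v(z)=1$ otherwise. The second fact gives $\E[\epsilon_u\epsilon_v\gamma_{uv}]=0$, and the first then gives $\E[\epsilon_u\epsilon_v\gamma_u\gamma_v]=\E[\gamma_u\gamma_v-\gamma_{uv}]$. Expanding the square completes the proof.
\end{proof}

\subsection{A mean-field lower bound}

We bound $\gamma_v^2$ from below by testing against the deletion rates of an optimal one-site transport.

\begin{lemma}\label{lem:calib}
There are functions $\phi^1_t(\sigma),\phi_t^0(\sigma)\ge0$ of $t,\sigma\in[0,1]$ that are $O_K(1)$-Lipschitz in $\sigma$, vanish at $\sigma=0$, and have the following property. Let $\sigma_v\in[0,1]$ be a function of $(X,Y)$. Let $\phi_v$ equal $\phi^1_t(\sigma_v)$ if $v\in Z_t$ and $\phi^0_t(\sigma_v)$ otherwise. Then
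\[ \int_0^1(1-t)\,\E[2\zeta_v\phi_v-\phi_v^2\mid X,Y]\,dt\ge(K\sigma_v-r_+)\1_{v\in D}-\tfrac K2\sigma_v^2. \]
\end{lemma}

\begin{proof}
Let $s=(K\sigma-r_+)_+$. Put $\alpha=s/(e^s-1)$ and $\alpha'=\alpha+s=\alpha e^s$, with $\alpha=1$ at $s=0$. Define
\[ \phi_t^1=\frac{1-\alpha}{1-t(1-\alpha)},\qquad\phi^0_t=\frac{\alpha'-1}{1+t(\alpha'-1)},\qquad c=\alpha-1-\log\alpha=\alpha'-1-\log\alpha'. \]
The regularity claims hold because $s\le K$ and $r_+\ge0$. We have $\partial_t\phi^1=(\phi^1)^2$ and $\partial_t\phi^0=-(\phi^0)^2$. Integration by parts gives $\int_0^1(1-t)(\phi^1)^2=\int_0^1(1-t)(\phi^0)^2=c$. So the integral in the lemma equals $-c$ if $v\notin D$. If $v\in D$, the integrand is
\[ (1-t)\big(2\phi^1+2\phi^0-(1-t)(\phi^1)^2-t(\phi^0)^2\big)=-\partial_t\big[(1-t)^2(\phi^1+\phi^0)\big]-(1-t)(\phi^0)^2, \]
and the integral equals $s-c$.

It remains to show that $c\le K\sigma^2/2$, and we may assume $s>0$. Let $a=(\alpha'-1)/s$ and $b=\alpha a$. Then $0<b<a<1$ and $1-b=\alpha'(1-a)$, so $\kl(b,a)=\log\alpha'-sb$. By the definition of $r_+$,
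\[ c=s(a-b)-\kl(b,a)\le(s+r_+)(a-b)-\tfrac K2(a-b)^2\le\frac{(s+r_+)^2}{2K}=\tfrac K2\sigma^2.\qedhere \]
\end{proof}

\begin{lemma}\label{lem:curv}
We have
\[ \int_0^1(1-t)\Big(\sum_v\E\gamma_v^2+R_t\Big)dt\ge\frac K2\,\E\langle\1_D,M\1_D\rangle-\big(r_++O_K(\Delta^{-1/3})\big)T. \]
\end{lemma}

\begin{proof}
Let $P=(M+M^2)/2$, and apply Lemma~\ref{lem:calib} to $\sigma=P\1_D\in[0,1]^V$. The spectrum of $M$ lies in $[-1,1]$, so $2P-P^2-M=M^2\big(I-(I+M)^2/4\big)$ is positive semidefinite. Hence
\begin{equation}\label{eq:main}
\int_0^1(1-t)\sum_v\E[2\zeta_v\phi_v-\phi_v^2]\,dt\ge\frac K2\,\E\langle\1_D,M\1_D\rangle-r_+T.
\end{equation}

The variable $\phi_v$ is not a function of $Z_t$, but it is close to one. Let $\hat\sigma=\E[\sigma\mid Z_t]$, define $\hat\phi_v$ from $\hat\sigma_v$ in the same way, and put $U_t=\E\|\sigma-\hat\sigma\|_2^2$. Then $\E\gamma_v^2\ge\E[2\gamma_v\hat\phi_v-\hat\phi_v^2]=\E[2\zeta_v\hat\phi_v-\hat\phi_v^2]$. Also
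\[ \sum_v\E\zeta_v^2=\frac T{t(1-t)}\qquad\text{and}\qquad\E\|\hat\sigma\|_2^2\le\E\|\sigma\|_2^2\le T. \]
The Lipschitz property and Cauchy--Schwarz now give
\begin{equation}\label{eq:error}
\sum_v\E\gamma_v^2\ge\sum_v\E[2\zeta_v\phi_v-\phi_v^2]-O_K(1)\sqrt{\frac{TU_t}{t(1-t)}}.
\end{equation}

To bound $U_t$, note that the entries of $P^2$ lie in $[0,1/\Delta]$ and its row sums are at most $1$. Since $\Phi(a,b)\ge(a-b)^2/2a$ for $a\ge b$, we have for $u\ne v$
\[ \Cov(\1_{u\in D},\1_{v\in D}\mid Z_t)=\tau_u\tau_v(\gamma_{uv}-\gamma_u\gamma_v)\le\sqrt{2\,\P[u,v\in D\mid Z_t]\;\Phi(\gamma_{uv},\gamma_u\gamma_v)}. \]
Sum these covariances with weights $(P^2)_{uv}$, apply Cauchy--Schwarz, and add the diagonal terms. This yields $U_t\le T/\Delta+\sqrt{2TR_t/\Delta}$.

By Young's inequality with exponents $4$ and $4/3$, the error term in \eqref{eq:error} is therefore at most
\[ R_t+O_K(1)\,T\Delta^{-1/3}(t(1-t))^{-2/3}. \]
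The last factor is integrable. Combining \eqref{eq:main} and \eqref{eq:error} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:above}}

\begin{proof}
Let $C_1=e^{K/2+1}$. Theorem~\ref{thm:general} gives $A_\infty=O_K(1+A_{C_1})$, so it suffices to treat $f\in\cF(C_1)$. Project $f$ with $r=\log C$, and put $\eps=(r-r_+)/3$.

Let $H(t)=\KL{\nu_t}\mu$. By \eqref{eq:ising}, the second derivative of $\E\log\mu(Z_t)$ is $4\log\beta\cdot\E\,e(D)=K\,\E\langle\1_D,M\1_D\rangle$. Taylor's formula and Lemmas~\ref{lem:second} and~\ref{lem:curv} give
\[ \Ent_\mu f-\Ent_\mu g=-H'(0)-\int_0^1(1-t)H''(t)\,dt\le-H'(0)+\big(r_++O_K(\Delta^{-1/3})\big)T. \]
Here $-H'(0)=\E\sum_{v\in D}\log\rho_v(X-v)$. Since $\rho_v\le C_1$, Lemma~\ref{lem:twopoint}(3) bounds this by $\eps T+O_{K,\eps}(\D(f))$. For large $\Delta$ we obtain $\Ent_\mu f-\Ent_\mu g\le(r-\eps)T+O_{K,\eps}(\D(f))$, and Corollary~\ref{cor:reduce} finishes the proof.
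\end{proof}

\appendix
\section{Deferred proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:twopoint}]
We have $\D(f)=\sum_{x,v}\nu(x)\,G(\omega_v(x),\rho_v(x))$, where
\[ G(\omega,\rho)=\omega\rho\log\rho-(1+\omega\rho)\log\frac{1+\omega\rho}{1+\omega}. \]
Its derivatives are $\partial_\rho G=\omega\log\frac{1+\omega}{1/\rho+\omega}$ and $\partial^2_\rho G=\frac\omega{\rho(1+\omega\rho)}$. Both $G$ and $\partial_\rho G$ vanish at $\rho=1$, as do $\chi_C$ and $\chi_C'$. Part (1) follows by comparing $\partial_\rho^2G$ with $\chi_C''=\1_{[0,C]}$. Part (2) follows from $\partial^2_\rho G\le\omega/\rho$, which gives $G\le\omega(\rho\log\rho-\rho+1)\le\omega(\rho-1)^2$.

For (3), let $\rho>e^\eps$ and $\Lambda=\log\frac{1+\omega}{\rho^{-1/2}+\omega}$. Convexity gives $G\ge(\rho-\sqrt\rho)\,\omega\Lambda\ge(1-e^{-\eps/2})\,\omega\rho\Lambda$. We have
\[ \Lambda\ge\log\frac{1+B}{e^{-\eps/2}+B}>0\qquad\text{and}\qquad\Lambda\ge\min\Big\{\frac12\log\rho,\log\frac1\omega\Big\}-\log2. \]
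Hence $\min\{\log\rho,1+\log_+(1/\omega)\}\le2\Lambda+2=O_{B,\eps}(\Lambda)$. Multiply by $\nu(x+v)=\nu(x)\omega\rho$ and sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:numerics}]
Letting $b\to a$ shows that $r_+\ge0$. For $K\le4$, Pinsker's inequality $\kl(b,a)\ge2(a-b)^2$ gives $r_+=0$.

Let $K>4$. Then $r_->0$ by \eqref{eq:Psi}, because $F'>0$ just to the left of $a_s$. Fix $b$ with $\max_a\Psi(a,b)>0$, and let $a^*\in(b,1)$ attain the maximum. Put $q(a)=1/(a(1-a))$. By \eqref{eq:Psi}, $\partial_a\Psi=K-q(a)-\Psi/(a-b)$, so
\[ q(a^*)=K-\frac{\Psi(a^*,b)}{a^*-b}=\frac K2+\frac{\kl(b,a^*)}{(a^*-b)^2}\in\Big[\frac K2+2,\,K\Big). \]
If $a^*\le1/2$, then $\kl(b,a^*)\ge q(a^*)(a^*-b)^2/2$, which would force $q(a^*)\ge K$. Thus $1/2<a^*<a_s$.

For $a\in[a^*,a_s]$ we have $\Psi(a,b)/(a-b)\le K-q(a^*)$, and therefore $-\partial_a\Psi\le q(a)-K/2-2$. Substitute $q=4+ku$ with $k=K/2-2$, and note that $da=q^{-3/2}(q-4)^{-1/2}\,dq$. This gives
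\[ \Psi(a^*,b)-\Psi(a_s,b)\le\int_1^2\frac{k^2(u-1)\,du}{(4+ku)^{3/2}(ku)^{1/2}}\le\int_1^2\frac{u-1}{u^2}\,du=\log2-\frac12. \]

Finally, taking $a=1-1/K$ and $b\to0$ gives $r_+\ge K/2-\log K-O(1)$. For the upper bound, let $t=1-(a-b)$. The Bretagnolle--Huber inequality $\kl(b,a)\ge-\log(1-(a-b)^2)$ gives
\[ \Psi(a,b)\le\frac K2-\frac{Kt}2+\log(2t)\le\frac K2-\log K+O(1).\qedhere \]
\end{proof}

\end{document}
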